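\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HK}{\mathcal{H}_K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Minimax Rates without Saturation for the Last Iterate\\ of Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the last iterate of unregularized online least squares in a reproducing kernel Hilbert space, when the sample size is not known in advance. For regularity $r>\frac12$ and capacity $\beta$, Guo and Shi proved the mean square rate $t^{-s/(s+1)}$ with $s=\min\{2r,2-\beta\}$, and asked whether its saturation is intrinsic. We show that the answer depends on whether the step size may use the current sample. First, we give a step size rule of Polyak type for which the last iterate attains the minimax rate $t^{-2r/(2r+\beta)}$ at every time, for all $r>(1-\beta)/2$. This needs a mild condition on the noise, which cannot be omitted in general. Without that condition, the same rule still improves their exponent for all $r>\frac12$ and $0<\beta<1$. Second, we prove that no rule that uses only past samples can improve their rate by any factor tending to zero. For such rules the saturation is intrinsic, both in mean square and in the RKHS norm.
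\end{abstract}

\section{Introduction}

When data arrive as a stream, a learning algorithm does not know when it will be asked for a prediction. Online gradient descent is designed for this situation: it reads one sample, corrects the current function, and is ready for use again. One would like the current function to be as accurate, at every moment, as the best estimator based on all the data seen so far. Existing guarantees fall short of this. The optimal statistical rates are known for averages of the iterates, and for the last iterate at a terminal time fixed in advance. The known rates for the last iterate at all times are slower by a power of the sample size. This paper explains the gap and shows how to close it by the choice of the step size.

We work in the regression setting. Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$. The generalization error $\E(f)=\int_Z(f(x)-y)^2d\rho$ is minimized by the regression function $f_\rho(x)=\int y\,d\rho(y|x)$, and $\E(f)-\E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

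Let $K$ be a Mercer kernel on $X$ and $(\HK,\|\cdot\|_K)$ its reproducing kernel Hilbert space (RKHS). Write $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)>0$. Given independent samples $z_t=(x_t,y_t)$ from $\rho$, the unregularized online learning algorithm is
\begin{equation}\label{alg}
f_1=0,\qquad f_{t+1}=f_t-\eta_t\,(f_t(x_t)-y_t)K_{x_t},\qquad \eta_t\ge0 .
\end{equation}
Each sample contributes one coefficient to the kernel expansion, and this coefficient is never revised.

Step sizes differ in the information they use. Let $\F_t$ be the $\sigma$-field generated by $z_1,\dots,z_t$ and by any randomization independent of the data. We call the step sizes \emph{predictable} if $\eta_t$ is $\F_{t-1}$-measurable. This class contains all deterministic sequences, monotone or not, all random schedules, and all rules driven by past losses or gradients. We call them \emph{sample dependent} if $\eta_t$ is only required to be $\F_t$-measurable, as the stochastic Polyak step size is.

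Guo and Shi \cite{GS} analyzed \eqref{alg} with $\eta_t=\eta_1t^{-\theta}$. Their rate is slower than the minimax rate and stops improving beyond a certain regularity of $f_\rho$. They left open whether this saturation is caused by the algorithm or by the analysis. We construct sample dependent step sizes in $(0,\kappa^{-2})$ that remove both defects. We also prove that their rate is the best possible for predictable step sizes, so that dependence on the current sample is necessary for any improvement.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with the literature. Upper bounds are proved in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}.

\section{Main Results}\label{sec:main}

Let $L_Kf=\int_XK_xf(x)\,d\rho_X$. This is a positive trace class operator on $L^2_{\rho_X}$ and on $\HK$, with $\|L_K\|\le\kappa^2$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$ for $f\in\HK$. We use the regularity and capacity conditions of \cite{GS}.

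\begin{assumption}\label{as:reg}
$f_\rho=L_K^ru_\rho$ for some $r>0$ and $u_\rho\in L^2_{\rho_X}$.
\end{assumption}

\begin{assumption}\label{as:cap}
$\Tr(L_K^\beta)<\infty$ for some $0<\beta\le1$.
\end{assumption}

For $r\ge\frac12$ the target lies in $\HK$. Assumption \ref{as:cap} always holds with $\beta=1$. The minimax exponent associated with these conditions is $\frac{2r}{2r+\beta}$; see \cite{CDV,BM} for the lower bounds when $r>\frac12$.

A nonnegative step can move $f_t(x_t)$ only in the direction of $y_t$. It therefore matters how often the output falls on either side of its mean. Put
\[
p(x)=\min\big\{\rho(y\ge f_\rho(x)\,|\,x),\ \rho(y\le f_\rho(x)\,|\,x)\big\}.
\]
For conditionally symmetric noise, $p\ge\frac12$. The function $p$ is also bounded away from zero in every model $y=f_\rho(x)+\varsigma(x)\epsilon$ with $\epsilon$ centered and independent of $x$, whatever the law of $\epsilon$ and the scale $\varsigma(x)\ge0$.

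We now define the step sizes. Divide time into epochs $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. At the start of $I_k$ we have a \emph{pilot} $g_k\in\HK$ computed from earlier samples. For a function $g$ let
\[
\chi_t(g)=\min\left\{1,\left(\frac{f_t(x_t)-g(x_t)}{f_t(x_t)-y_t}\right)_+\right\},
\]
with $\chi_t(g)=0$ if $f_t(x_t)=y_t$. This is the fraction of the residual that $g$ confirms. For $t\in I_k$ set
\begin{equation}\label{rule}
\begin{gathered}
\eta_t=\gamma_k\Big(\min\{\chi_t(g_{k-1}),\chi_t(g_k)\}+w_t\,\chi_t(g_k)+\frac1t\Big),\\
\gamma_k=\frac1{3\kappa^2(k+2)},\qquad w_t=\Big(\frac t{2^{k+1}}\Big)^{2k}.
\end{gathered}
\end{equation}
Clearly $0<\eta_t<\kappa^{-2}$. The weight $w_t$ gradually releases the iterates from the older pilot.

The pilots are tail averages. Given $2m$ samples, relabelled $z_1,\dots,z_{2m}$, and $0<\alpha\le1/(2\kappa^2)$, let
\begin{equation}\label{pilot}
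v_1=0,\qquad v_{i+1}=v_i-\alpha(v_i(x_i)-y_i)K_{x_i},\qquad \bar v_{m,\alpha}=\frac1m\sum_{i=m+1}^{2m}v_{i+1}.
\end{equation}
We take $g_{-1}=g_0=g_1=0$ and, for $k\ge2$,
\begin{equation}\label{tuned}
g_k=\bar v_{m,\alpha}\ \text{ computed on the epoch }I_{k-1},\qquad m=2^{k-2},\quad \alpha=\frac{m^{\frac1{2r+\beta}-1}}{2\kappa^2}.
\end{equation}
The rule makes one pass over the data and does not use the sample size. At time $t$ it needs only the kernel values $K(x_i,x_t)$, $i<t$, which \eqref{alg} evaluates anyway.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:reg} and \ref{as:cap} hold with $2r+\beta>1$, and define $\{f_t\}$ by \eqref{alg}, \eqref{rule} and \eqref{tuned}. Then the following hold for all $t\ge2$.
\begin{enumerate}
\item[(a)] If $p(x)\ge p_0>0$ almost everywhere, then
\[
\bE\|f_t-f_\rho\|_\rho^2\le C\,t^{-\frac{2r}{2r+\beta}}.
\]
\item[(b)] If $r\ge\frac12$, and $\rho_X\{p<\tau\}\le c_q\tau^q$ for some $q\ge0$ and all $0<\tau\le1$, then
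\[
\bE\|f_t-f_\rho\|_\rho^2\le C\,t^{-\frac{2r}{2r+\beta}}+C\Big(\frac{(\ln t)^4}{t}\Big)^{\frac{2+q}{3+q}}.
\]
\end{enumerate}
The constant $C$ depends only on $r,\beta,\kappa,M,\|u_\rho\|_\rho,\Tr(L_K^\beta)$, and on $p_0$ or $(q,c_q)$.
\end{theorem}

Part (a) has no logarithmic factor and no saturation, and it covers some targets outside $\HK$. In part (b), every distribution is admissible with $q=0$ and $c_0=1$. For all $r>\frac12$ and $0<\beta<1$,
\[
\min\Big\{\frac{2r}{2r+\beta},\frac23\Big\}>\min\Big\{\frac{2r}{2r+1},\frac{2-\beta}{3-\beta}\Big\},
\]
and the right side is the exponent of \cite[Theorem 1]{GS}. So that exponent is strictly improved with no additional assumption on $\rho$.

The parameters $r$ and $\beta$ enter only through the pilots, and they need not be known.

\begin{corollary}\label{cor:adapt}
Let $g_k=0$ for $k\le2$. For $k\ge3$, compute on $I_{k-2}$ the functions $h_l=\bar v_{m,\alpha_l}$ with $m=2^{k-3}$ and $\alpha_l=2^{-l}/(2\kappa^2)$, $0\le l\le k$. Let $g_k$ be an $h_l$ that minimizes
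\[
\sum_{i\in I_{k-1}}(h_l(x_i)-y_i)^2+k^4\kappa^2\|h_l\|_K^2 .
\]
Then Theorem \ref{thm:upper}(a) holds for these pilots, whenever $2r+\beta>1$.
\end{corollary}

The second theorem shows that predictable step sizes cannot achieve any improvement over \cite[Theorem 1]{GS}.

\begin{theorem}\label{thm:lower}
Let $r>0$, $0<\beta\le1$ and $s=\min\{2r,2-\beta\}$, and let $\delta_t>0$ be any sequence tending to zero. For each of the two statements below there are a compact metric space $X$, a Mercer kernel $K$ and a distribution $\rho$, with bounded outputs, $p\equiv\frac12$ and satisfying Assumptions \ref{as:reg} and \ref{as:cap}, such that the statement holds for algorithm \eqref{alg} with every predictable sequence of step sizes:
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{t\ge1}\ \delta_t^{-1}\,t^{\frac s{s+1}}\ \bE\|f_t-f_\rho\|_\rho^2=\infty$;
\item[(b)] $\displaystyle\sup_{t\ge1}\ \delta_t^{-1}\,t^{\frac{1-\beta}2}\ \bE\|f_t-f_\rho\|_K^2=\infty$.
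\end{enumerate}
In (b), and in (a) when $2r>2-\beta$, the target $f_\rho$ is an eigenfunction of $L_K$.
\end{theorem}

The distribution is chosen before the step sizes, so the rule may even know $\rho$. The theorem answers the question of \cite{GS}: with predictable steps, the saturation at $t^{-(2-\beta)/(3-\beta)}$ in $L^2_{\rho_X}$ and at $t^{-(1-\beta)/2}$ in $\HK$ belongs to the algorithm. Yet on the very distribution that forces saturation in (a), the rule of Corollary \ref{cor:adapt} has error $\mathcal O(t^{-1+\varepsilon})$ for every $\varepsilon>0$.

Finally, Theorem \ref{thm:upper}(a) cannot hold uniformly over all bounded noise, whatever rule is used.

\begin{theorem}\label{thm:noise}
There are $K$ and $\rho_X$, satisfying Assumption \ref{as:cap} for every $\beta>0$, with the following property. Let $r>0$, $0<a<1$ and $0<C<\infty$. Suppose that for each $\rho$ with marginal $\rho_X$, $M=2$ and $f_\rho=L_K^ru_\rho$, $\|u_\rho\|_\rho\le1$, some sample dependent step sizes give $\bE\|f_t-f_\rho\|_\rho^2\le Ct^{-a}$ for all $t\ge1$. Then $a\le\frac{6r}{3+r}$.
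\end{theorem}

This bound is below $\frac{2r}{2r+\beta}$ when $5r+3\beta<3$, which includes some $r>\frac12$. We do not determine the exact exponent for arbitrary bounded noise, and we claim no rate in $\HK$ for the rule \eqref{rule}.

\section{Related Work}\label{sec:related}

We first discuss bounds for the last iterate that hold at all times. Ying and Pontil \cite{YP} obtained $\mathcal O(t^{-2r/(2r+1)}\ln t)$ for $0<r\le\frac12$. For $r>\frac12$ and $0<\beta<1$, Guo and Shi \cite{GS} proved, with two choices of polynomially decaying steps,
\[
\bE\|f_t-f_\rho\|_\rho^2=\mathcal O\big(t^{-\frac s{s+1}}\big),\qquad
\bE\|f_t-f_\rho\|_K^2=\mathcal O\big(t^{-\frac{s-1}2}(\ln t)^2\big),
\]
where $s=\min\{2r,2-\beta\}$. The exponent $\frac s{s+1}$ reappears for functional data in \cite{GGS}. To our knowledge it has remained the best one for \eqref{alg} under Assumptions \ref{as:reg} and \ref{as:cap} when the sample size is unknown.

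If the sample size $T$ is known, schedules that decay towards time $T$ do better \cite{Ge,Wu}. Under a hypercontractivity condition on the features, Li et al.\ \cite{Li} obtain $\mathcal O(T^{-2r/(2r+\beta)})$ at the terminal time, with no logarithm. Theorem \ref{thm:upper}(a) gives this rate at every time of a single run. By Theorem \ref{thm:lower}, concatenating such schedules cannot do so.

Averaging the iterates also gives the minimax rate. With polynomially decaying steps this is known for $1<2r+\beta\le2$, up to logarithms \cite{DB,Met}. Tail averaging with a step size tuned to the sample size avoids saturation \cite{MNR}. Our pilots are of the latter kind and are themselves rate optimal. We claim no novelty for that fact (Proposition \ref{prop:pilot}), whose proof uses the covariance bound of \cite{Jain}. What is new in Theorem \ref{thm:upper} is that the recursion \eqref{alg}, which never revises a coefficient and only moves towards noisy outputs, can keep this accuracy at all times.

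The rule \eqref{rule} is a relative of the capped stochastic Polyak step size \cite{Loi}. The idea of taking the target in a Polyak step from a second model is due to Gower et al.\ \cite{Gow}. Their bounds concern general convex losses and do not involve regularity or capacity. In Lemma \ref{lem:last} we adapt the suffix averaging argument of Shamir and Zhang \cite{SZ} to a loss that changes with time. Steps of size $1/\ln t$ for losses with a common minimizer appear in \cite{VPF,Att}. Corollary \ref{cor:adapt} uses standard hold-out selection \cite{Gy}.

The closest lower bound is in \cite{Li}. In a continuous-time model of the risk, it shows that a fixed non-increasing profile cannot give an exponent above $\frac{2r}{2r+1}$. Theorem \ref{thm:lower} treats the algorithm itself, allows non-monotone and data driven steps, and identifies the saturation level. For Lipschitz convex functions and deterministic steps, Kornowski and Shamir \cite{KS} show that an unknown horizon costs a factor $\sqrt{\ln t}$. Our proof has the same outline as theirs: accuracy at all times bounds the sum of the steps, and a small sum leaves an error. We carry out both parts for random steps by means of a logarithmic potential. Lower bounds on almost sure rates under predictable steps are studied in \cite{OPW}. The formulation with an arbitrary $\delta_t\to0$ follows the individual lower rates of \cite{Gy}.

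\section{Convergence Analysis in $L^2_{\rho_X}$}\label{sec:upper}

The upper bounds rest on the following error decomposition, which holds for arbitrary pilots.

\begin{proposition}\label{prop:decomp}
Let $g_{-1}=g_0=0$, and let each $g_k\in\HK$ be $\F_{2^k-1}$-measurable with
\[
G_k^2:=M^2/\kappa^2+\max_{j\le k}\bE\|g_j\|_K^2<\infty .
\]
Define $\{f_t\}$ by \eqref{alg} and \eqref{rule}. Then for $k\ge1$, $t\in I_k$ and $0<\tau\le1$,
\begin{equation}\label{decomp}
\bE\|f_t-f_\rho\|_\rho^2\le2\sum_{j=k-1}^k\bE\|g_j-f_\rho\|_\rho^2+2\tau^2\rho_X\{p<\tau\}+\frac{C_0k^4G_k^2}{\tau t},
\end{equation}
where $C_0=5760\,e^2(4M+1)\kappa^2$.
\end{proposition}

We prepare the proof with three lemmas. Define
\begin{align*}
\Psi_k(f)&=\int_Z\dist\big(f(x),\conv\{y,g_{k-1}(x),g_k(x)\}\big)^2d\rho,\\
\Phi_k(f)&=\int_Z\dist\big(f(x),\conv\{y,g_k(x)\}\big)^2d\rho .
\end{align*}
Inclusion of the intervals gives $\Psi_{k+1}\le\Phi_k\le\E$. Moreover $\Psi_k(g_k)=\Phi_k(g_k)=0$, in spite of the noise. The first lemma shows that the algorithm is a stochastic gradient method for the slowly growing, $\F_{t-1}$-measurable functionals
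\[
\ell_t=\gamma_k\big(\Psi_k+w_t\Phi_k+t^{-1}\E\big),\qquad t\in I_k .
\]

\begin{lemma}\label{lem:step}
Let $k\ge0$ and $t\in I_k$.
\begin{enumerate}
\item[(a)] $\ell_{t+1}(f)\le(1+1/t)^{2k}\ell_t(f)$ for every $f\in\HK$.
\item[(b)] If $u\in\HK$ is $\F_{t-1}$-measurable and $\bE\|u\|_K^2<\infty$, then
\[
\bE\|f_{t+1}-u\|_K^2\le\bE\|f_t-u\|_K^2-\Big(1-\frac1{k+2}\Big)\bE\ell_t(f_t)+\bE\ell_t(u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $t+1\in I_k$, this follows from $w_{t+1}=(1+1/t)^{2k}w_t$. If $t+1=2^{k+1}$, then $w_{t+1}=(t+1)^{-2}$ and $(1+1/t)^{2k}w_t=1$. Since $(t+1)^{-2}+(t+1)^{-1}\le t^{-1}$,
\[
\ell_{t+1}\le\gamma_k\big(\Phi_k+t^{-1}\E\big)\le(1+1/t)^{2k}\ell_t .
\]

(b) Let $J_1=\conv\{y_t,g_{k-1}(x_t),g_k(x_t)\}$, $J_2=\conv\{y_t,g_k(x_t)\}$ and $J_3=\{y_t\}$. Let $m_i$ be $f_t(x_t)$ minus its projection onto $J_i$, and put $R=f_t(x_t)-y_t$. If $R>0$, then $m_i=(f_t(x_t)-\max J_i)_+$, that is,
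\[
m_1=R\min\{\chi_t(g_{k-1}),\chi_t(g_k)\},\qquad m_2=R\chi_t(g_k),\qquad m_3=R .
\]
These formulas hold by symmetry for $R<0$ and trivially for $R=0$. Hence
\[
f_{t+1}=f_t-\Big(\sum_{i=1}^3c_im_i\Big)K_{x_t},\qquad(c_1,c_2,c_3)=\gamma_k(1,w_t,1/t).
\]
The function $\dist(\cdot,J_i)^2$ is convex and has derivative $2m_i$ at $f_t(x_t)$, so
\[
2m_i(f_t(x_t)-u(x_t))\ge m_i^2-\dist(u(x_t),J_i)^2 .
\]
By the Cauchy--Schwarz inequality, $\kappa^2(\sum c_im_i)^2\le\frac1{k+2}\sum c_im_i^2$. Expanding the square therefore gives
\[
\|f_{t+1}-u\|_K^2\le\|f_t-u\|_K^2-\Big(1-\frac1{k+2}\Big)\sum_ic_im_i^2+\sum_ic_i\dist(u(x_t),J_i)^2 .
\]
Take expectations, first with respect to $z_t$.
\end{proof}

\begin{lemma}\label{lem:last}
For $k\ge1$ and $t\in I_k$, we have $\bE\Psi_k(f_t)\le720\,e^2\kappa^2k^4G_k^2/t$.
\end{lemma}

\begin{proof}
Write $a_i=\bE\ell_i(f_i)$ and $G=G_k$.

{\bf Step 1: the sum over an epoch.} Let $D_j^2=\bE\|f_{2^j}-g_j\|_K^2$. For $0\le j\le k$,
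\[
\sum_{i\in I_j}\bE\ell_i(g_j)\le\gamma_j\,\bE\,\E(g_j)\le2\gamma_j\big(\kappa^2\bE\|g_j\|_K^2+M^2\big)\le G^2 .
\]
Summing Lemma \ref{lem:step}(b) over $I_j$ with $u=g_j$ gives
\[
\bE\|f_{2^{j+1}}-g_j\|_K^2+\frac12\sum_{i\in I_j}a_i\le D_j^2+G^2 .
\]
By the triangle inequality, $D_{j+1}\le D_j+3G$ for $j<k$. As $D_0=0$, we get $D_j\le3jG$ for $j\le k$, and thus
\begin{equation}\label{epochsum}
\sum_{i\in I_{k-1}\cup I_k}a_i\le4(9k^2+1)G^2\le40k^2G^2 .
\end{equation}

{\bf Step 2: the last term.} Put $J=\lfloor t/(2k)\rfloor$ and $\nu=1/(k+1)$, and let $\bar a_j$ be the mean of $a_{t-j},\dots,a_t$. All times in $[t-J,t]$ lie in $I_{k-1}\cup I_k$. Fix $1\le j\le J$ and sum Lemma \ref{lem:step}(b) over $t-j\le i\le t$ with $u=f_{t-j}$. By Lemma \ref{lem:step}(a), $\ell_i\le(1-j/t)^{-2k}\ell_{t-j}$ for these $i$. Hence $(1-\nu)\bar a_j\le(1-j/t)^{-2k}a_{t-j}$, and Bernoulli's inequality yields
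\[
a_{t-j}\ge(1-\nu-2kj/t)\,\bar a_j .
\]
Since $j\bar a_{j-1}=(j+1)\bar a_j-a_{t-j}$, it follows that $\bar a_{j-1}\le(1+\nu/j+2k/t)\bar a_j$. We have $\sum_{j\le J}1/j\le k+1$ because $J<2^k$. Multiplying over $j$ and using \eqref{epochsum} and $J+1\ge t/(2k)$, we obtain
\[
a_t=\bar a_0\le e^2\,\bar a_J\le80\,e^2k^3G^2/t .
\]
Finally, $\bE\Psi_k(f_t)\le a_t/\gamma_k\le9\kappa^2k\,a_t$.
\end{proof}

The third lemma is the only place where $p$ enters the upper bounds.

\begin{lemma}\label{lem:compare}
For $f\in\HK$ let $\Delta=\big(|f-f_\rho|-\max\{|g_{k-1}-f_\rho|,|g_k-f_\rho|\}\big)_+$. Then for $0<\tau\le1$,
\[
\|\Delta\|_\rho^2\le\tau^2\rho_X\{p<\tau\}+\frac{4(4M+1)}\tau\,\Psi_k(f).
\]
\end{lemma}

\begin{proof}
Fix $x$ with $\Delta=\Delta(x)>0$, and suppose by symmetry that $f(x)>f_\rho(x)$. Let $\psi(x)$ be the conditional mean of the integrand of $\Psi_k(f)$. If $y\le f_\rho(x)+c$ with $0\le c\le\Delta$, the distance in that integrand is at least $\Delta-c$. The choice $c=0$ gives $\psi(x)\ge p(x)\Delta^2$.

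Next, $y-f_\rho(x)+2M$ is nonnegative and has conditional mean $2M$. By Markov's inequality, $y\le f_\rho(x)+\Delta/2$ with conditional probability at least $\Delta/(4M+\Delta)$. The choice $c=\Delta/2$ then gives
\[
\psi(x)\ge\frac{\Delta}{4M+\Delta}\cdot\frac{\Delta^2}4 .
\]
So $\Delta^2\le4(4M+1)\psi(x)/\tau$ if $p(x)\ge\tau$ or $\Delta\ge\tau$. In the remaining case, $p(x)<\tau$ and $\Delta^2<\tau^2$. Now integrate over $x$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:decomp}.} With $\Delta$ defined for $f=f_t$, we have pointwise
\[
|f_t-f_\rho|^2\le2|g_{k-1}-f_\rho|^2+2|g_k-f_\rho|^2+2\Delta^2 .
\]
Integrate, and apply Lemmas \ref{lem:compare} and \ref{lem:last}.\qed

\medskip
It remains to estimate the pilots. In the rest of this section, $C$ denotes constants that depend only on the quantities listed in Theorem \ref{thm:upper}.

\begin{proposition}\label{prop:pilot}
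Let Assumptions \ref{as:reg} and \ref{as:cap} hold, let $0<\alpha\le1/(2\kappa^2)$, and put $S=\alpha m$. The function $\bar v=\bar v_{m,\alpha}$ in \eqref{pilot} satisfies
\[
\bE\|\bar v-f_\rho\|_\rho^2\le C\Big(S^{-2r}+\frac{1+S^\beta}m\Big),\qquad
\bE\|\bar v\|_K^2\le C\big(S^{(1-2r)_+}+\alpha S^\beta\big).
\]
\end{proposition}

\begin{proof}
Let $\epsilon_i=y_i-f_\rho(x_i)$, so that $\bE[\epsilon_i|x_i]=0$ and $\bE[\epsilon_i^2|x_i]\le M^2$. By linearity $v_i=v_i'+v_i''$, where $v_i'$ and $v_i''$ follow the recursion \eqref{pilot} with outputs $f_\rho(x_i)$ and $\epsilon_i$ respectively.

{\bf Step 1: the noiseless part.} For $u\in\HK$ we have $2(v_i'-f_\rho)(v_i'-u)\ge(v_i'-f_\rho)^2-(u-f_\rho)^2$ pointwise. Expand $\|v'_{j+1}-u\|_K^2$, use $\alpha\kappa^2\le\frac12$, and sum over $j\le i$. For $i\le2m$ this gives
\begin{equation}\label{noiseless}
\bE\|v'_{i+1}-u\|_K^2+\frac\alpha2\sum_{j=1}^i\bE\|v_j'-f_\rho\|_\rho^2\le\mathcal A:=\|u\|_K^2+2S\|u-f_\rho\|_\rho^2 .
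\end{equation}
If $r\ge\frac12$, take $u=f_\rho$. If $r<\frac12$, let $u$ be the projection of $f_\rho$ onto the eigenspaces of $L_K$ with eigenvalues at least $1/S$. Then $\|u\|_K^2\le S^{1-2r}\|u_\rho\|_\rho^2$ and $\|u-f_\rho\|_\rho^2\le S^{-2r}\|u_\rho\|_\rho^2$. In both cases $\mathcal A\le CS^{(1-2r)_+}$.

{\bf Step 2: the noise part.} We show by induction that $\bE\langle v_i'',h\rangle_K^2\le\alpha M^2\|h\|_K^2$ for all $h\in\HK$. This is clear for $i=1$, and
\[
\langle v''_{i+1},h\rangle_K=\langle v_i'',h-\alpha h(x_i)K_{x_i}\rangle_K+\alpha\epsilon_ih(x_i).
\]
Given $x_i$, the product of the two terms has mean zero. Also $v_i''$ is independent of $z_i$, and $\|h-\alpha h(x)K_x\|_K^2\le\|h\|_K^2-\alpha h(x)^2$. Thus
\[
\bE\langle v''_{i+1},h\rangle_K^2\le\alpha M^2\big(\|h\|_K^2-\alpha\|h\|_\rho^2\big)+\alpha^2M^2\|h\|_\rho^2=\alpha M^2\|h\|_K^2 .
\]
The choice $h=K_x$ shows that $\bE[(v_i''(x_i)-\epsilon_i)^2|x_i]\le2M^2$.

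{\bf Step 3: the average.} Let $\xi_j'$ and $\xi_j''$ be $(f_\rho(x_j)-v_j'(x_j))K_{x_j}$ and $(\epsilon_j-v_j''(x_j))K_{x_j}$, each minus its conditional mean given $z_1,\dots,z_{j-1}$. Both are martingale difference sequences, and
\[
v'_{i+1}-f_\rho=-(I-\alpha L_K)^if_\rho+\alpha\sum_{j\le i}(I-\alpha L_K)^{i-j}\xi_j',\qquad
v''_{i+1}=\alpha\sum_{j\le i}(I-\alpha L_K)^{i-j}\xi_j'' .
\]
Centering does not increase second moments. Hence $\bE\|\xi_j'\|_K^2\le\kappa^2\bE\|v_j'-f_\rho\|_\rho^2$ and, by Step 2,
\begin{equation}\label{trace}
\bE\|Q(L_K)\xi_j''\|_K^2\le2M^2\Tr\big(L_KQ(L_K)^2\big)
\end{equation}
for every continuous function $Q$. Averaging gives
\[
\bar v-f_\rho=-\frac1m\sum_{i=m+1}^{2m}(I-\alpha L_K)^if_\rho+\frac1m\sum_{j=1}^{2m}Q_j(L_K)(\xi_j'+\xi_j''),
\]
where $Q_j(\sigma)=\alpha\sum_{i=\max\{j,m+1\}}^{2m}(1-\alpha\sigma)^{i-j}$. For $0<\sigma\le\kappa^2$ we have $0\le Q_j(\sigma)\le\min\{S,1/\sigma\}$. Therefore $\sigma Q_j(\sigma)^2\le S$ and $\sigma^2Q_j(\sigma)^2\le(S\sigma)^\beta$. By \eqref{noiseless} and \eqref{trace},
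\[
\bE\|\bar v-f_\rho\|_\rho^2\le\|u_\rho\|_\rho^2\sup_{\sigma>0}\sigma^{2r}e^{-2S\sigma}+\frac{4\kappa^2\mathcal A}m+\frac{8M^2S^\beta\Tr(L_K^\beta)}m .
\]
Since $S^{1-2r}/m=\alpha S^{-2r}$, the first bound follows.

For the second bound let $i\le2m$. Then \eqref{noiseless} gives $\bE\|v'_{i+1}\|_K^2\le4\mathcal A$. Moreover $\alpha\sigma\sum_{l=0}^{2m-1}(1-\alpha\sigma)^{2l}\le\min\{1,2S\sigma\}\le(2S\sigma)^\beta$, so \eqref{trace} gives $\bE\|v''_{i+1}\|_K^2\le4M^2\alpha S^\beta\Tr(L_K^\beta)$. Convexity of $\|\cdot\|_K^2$ completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.} Put $a=\frac{2r}{2r+\beta}$ and $b=\frac{(1-2r)_+}{2r+\beta}$. Since $\beta>0$ and $2r+\beta>1$, we have $b<1-a$, and the step size in \eqref{tuned} is at most $1/(2\kappa^2)$. Proposition \ref{prop:pilot} with $S=m^{1/(2r+\beta)}/(2\kappa^2)$ gives
\begin{equation}\label{pilotrate}
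\bE\|g_k-f_\rho\|_\rho^2\le C2^{-ka},\qquad G_k^2\le C2^{kb}.
\end{equation}
Let $t\in I_k$. For (a), take $\tau=p_0$ in \eqref{decomp}. The middle term vanishes, and the last term is at most $Ck^4t^{b-1}\le Ct^{-a}$. For (b) we have $b=0$, so \eqref{decomp} is at most $C(t^{-a}+\tau^{2+q}+k^4/(\tau t))$. Take $\tau=\min\{1,(k^4/t)^{1/(3+q)}\}$, and note that $k\le\log_2t$ and that $k^4/t$ is bounded.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:adapt}.} Let $k\ge3$, $n=2^{k-1}$ and $\mu=k^4/n$, and condition on the functions $h_l$. Put $R_l=\|h_l-f_\rho\|_\rho^2$ and $B_l=\kappa^2\|h_l\|_K^2+M^2$. The variable $(h_l(x)-y)^2-(f_\rho(x)-y)^2$ has mean $R_l$, absolute value at most $5B_l$, and second moment at most $10B_lR_l$. Let $\hat R_l$ be its empirical mean over $I_{k-1}$. Bernstein's inequality gives
\[
\bP\{|\hat R_l-R_l|>R_l/2+v\}\le2e^{-nv/(50B_l)},\qquad v>0 .
\]
Let $W=\sum_l\big(|\hat R_l-R_l|-(R_l+\mu B_l)/2\big)_+$. By Proposition \ref{prop:pilot}, $\bE B_l\le Cn$. Integrating the tail bound and removing the conditioning, we get
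\[
\bE W\le\sum_{l=0}^k\frac{100\,\bE B_l}n\,e^{-k^4/100}\le\frac Cn .
\]
The selected index $\hat l$ minimizes $\hat R_l+\mu B_l$, so $R_{\hat l}+\mu B_{\hat l}\le3(R_l+\mu B_l)+4W$ for every $l$. Some $\alpha_l$ is within a factor $2$ of $m^{1/(2r+\beta)-1}/(2\kappa^2)$. For that $l$, Proposition \ref{prop:pilot} gives $\bE(R_l+\mu B_l)\le C(n^{-a}+k^4n^{b-1})\le Cn^{-a}$. Hence
\[
\bE\|g_k-f_\rho\|_\rho^2\le C2^{-ka},\qquad\bE\|g_k\|_K^2\le Ck^{-4}2^{k(1-a)} .
\]
Since $a<1$, this implies $k^4G_k^2\le C2^{k(1-a)}$. Now apply \eqref{decomp} with $\tau=p_0$.\qed

\section{Lower Bounds in $L^2_{\rho_X}$ and $\HK$}\label{sec:lower}

The examples for Theorem \ref{thm:lower} are built on a product of spheres. For $j\ge0$ take integers $d_j\ge7$ and numbers $\sigma_j>0$ such that $\lambda_j=d_j\sigma_j$ is summable. Let
\[
X=\prod_{j\ge0}\mathbb S^{d_j-1},\qquad K(x,\tilde x)=\sum_{j\ge0}\lambda_j\langle x^j,\tilde x^j\rangle ,
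\]
and let $\rho_X$ be the product of the uniform measures. Then $X$ is compact and metrizable, $\rho_X$ has full support, and $K$ is a Mercer kernel. For $v\in\R^{d_j}$, the function $\langle v,x^j\rangle$ is an eigenfunction of $L_K$ with eigenvalue $\sigma_j$. Its squared norm is $|v|^2/d_j$ in $L^2_{\rho_X}$ and $|v|^2/\lambda_j$ in $\HK$. Different blocks $j$ are orthogonal in both spaces, and $\Tr(L_K^\beta)=\sum_jd_j\sigma_j^\beta$.

Let $f_\rho(x)=\sum_j\langle\vartheta_j,x^j\rangle$ with $\sum_j|\vartheta_j|<\infty$, and let $y=f_\rho(x)+\epsilon$, where $\epsilon$ is an independent symmetric sign. Then $y$ is bounded and $p\equiv\frac12$. Writing $f_t(x)-f_\rho(x)=\sum_j\langle v_t^j,x^j\rangle$, we have
\begin{equation}\label{block}
v_1^j=-\vartheta_j,\qquad v^j_{t+1}=v_t^j-\lambda_j\eta_t(f_t(x_t)-y_t)\,x_t^j .
\end{equation}

The next proposition says that a small error at all times limits the sum of the steps, and that a limited sum cannot remove an error from a block with a small eigenvalue.

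\begin{proposition}\label{prop:budget}
In this model let the step sizes be predictable, and put $S_T=\bE\sum_{t\le T}\eta_t$. Fix $j$, and suppose that $\bE|v_t^j|^2\le b_t$ for all $t$, where $b_t>0$ is non-increasing. Then:
\begin{enumerate}
\item[(a)] $\sigma_jS_T\le\ln2+150\,d_j^{-2}\sum_{t\le T}b_t$.
\item[(b)] If $0\le t_0\le T$, and $|v^j_{t_0+1}|^2\ge c$ on an event $\Gamma\in\F_{t_0}$ of positive probability, then
\[
\bE|v^j_{T+1}|^2\ge c\,\bP(\Gamma)\exp\big(-4\sigma_jS_T/\bP(\Gamma)\big).
\]
\end{enumerate}
\end{proposition}

Since $\eta_t$ may be correlated with $v_t^j$, the second moments do not satisfy a closed recursion. We follow the logarithm of the error instead, using the next lemma.

\begin{lemma}\label{lem:log}
Let $\omega$ be uniform on $\mathbb S^{d-1}$ with $d\ge7$. Let $v\in\R^d$, $\tau\ge0$, $b\in\R$ and $h>0$. Put $A=h+|v|^2$ and $v'=v-(\tau\langle v,\omega\rangle+b)\omega$. Then
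\[
\bE\ln(h+|v'|^2)\ge\ln A+\frac{b^2}{2(A+b^2)}-\frac{4\tau}d .
\]
\end{lemma}

\begin{proof}
Put $\xi=\langle v,\omega\rangle$, $\tilde\xi=(1-\tau)\xi$, $N=A-\xi^2$, $V=\xi^2/N$ and $\zeta=b^2/(A+b^2)$. Then $h+|v'|^2=N+(\tilde\xi-b)^2$. By the symmetry $\omega\mapsto-\omega$, we have $\bE\ln(h+|v'|^2)=\frac12\bE\ln\Pi$, where
\[
\Pi=\big(N+(\tilde\xi-b)^2\big)\big(N+(\tilde\xi+b)^2\big)\ge N^2+2N(\tilde\xi^2+b^2).
\]
We claim that
\begin{equation}\label{pointwise}
\tfrac12\ln(\Pi/A^2)\ge\zeta-2(\zeta+\tau)V .
\end{equation}

First let $\tau\le2$, so that $\tilde\xi^2\le\xi^2$. Put $\tilde A=N+\tilde\xi^2\in[N,A]$. Since $\Pi=(\tilde A+b^2)^2-4b^2\tilde\xi^2$,
\[
\frac12\ln\frac\Pi{A^2}=\ln\frac{\tilde A}A+\ln\Big(1+\frac{b^2}{\tilde A}\Big)-\frac12\ln\Big(1+\frac{4b^2\tilde\xi^2}\Pi\Big).
\]
The first term is at least $-(A-\tilde A)/\tilde A\ge-2\tau V$. The second is at least $\ln(1+b^2/A)\ge\zeta$. The subtracted term is at most
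\[
\frac{2b^2\tilde\xi^2}\Pi\le\frac{2b^2}N\cdot\frac{\tilde\xi^2}{N+\tilde\xi^2+b^2}\le\frac{2b^2}N\cdot\frac{\xi^2}{A+b^2}=2\zeta V .
\]

If $\tau>2$, use $\Pi\ge N^2(1+2b^2/A)$ and the inequality $\frac12\ln(1+2u)\ge u/(1+u)$ for $u\ge0$. They give $\frac12\ln(\Pi/A^2)\ge\zeta-\ln(1+V)\ge\zeta-V$. This proves \eqref{pointwise} in both cases.

If $v\ne0$, then $V\le\xi^2/(|v|^2-\xi^2)$. The last quantity is distributed as a ratio of independent chi-square variables with $1$ and $d-1$ degrees of freedom. Hence $\bE V\le1/(d-3)\le\min\{\frac14,\frac2d\}$, which is also true if $v=0$. Taking expectations in \eqref{pointwise} completes the proof.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:budget}.} Drop the index $j$, and put $\tau_t=\lambda\eta_t$ and $A_t=h+|v_t|^2$ with $h>0$. Since $\bE[(f_t(x_t)-y_t)^2|\F_{t-1}]\ge1$, relation \eqref{block} gives
\begin{equation}\label{tausq}
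\bE\tau_t^2\le\bE|v_{t+1}-v_t|^2\le4b_t .
\end{equation}
In particular, all expectations below are finite.

Write $f_t(x_t)-y_t=\langle v_t,x_t^j\rangle+U_t$, where $U_t$ collects the other blocks and the noise. Given $\F_{t-1}$, the variable $U_t$ is independent of $x_t^j$. Because of the random sign, $|U_t|\ge1$ with conditional probability at least $\frac12$. Apply Lemma \ref{lem:log} given $\F_{t-1}$ and $U_t$, with $b=\tau_tU_t$, and then average over $U_t$. As $\tau_t/d=\sigma\eta_t$, we get
\begin{equation}\label{submart}
\bE[\ln A_{t+1}|\F_{t-1}]\ge\ln A_t+\frac{\tau_t^2}{4(A_t+\tau_t^2)}-4\sigma\eta_t .
\end{equation}

(a) By the arithmetic--geometric mean inequality,
\[
\frac{\tau_t^2}{4(A_t+\tau_t^2)}\ge5\sigma\eta_t-\frac{25}{d^2}(A_t+\tau_t^2).
\]
Take $h=b_T$. By \eqref{tausq}, $\bE(A_t+\tau_t^2)\le6b_t$ for $t\le T$. Also $\ln A_1\ge\ln h$, and $\bE\ln A_{T+1}\le\ln(2h)$ by Jensen's inequality. Summing \eqref{submart} over $t\le T$ proves (a).

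(b) Discard the nonnegative fraction in \eqref{submart}, and sum over $t_0<t\le T$ on the event $\Gamma$. By Jensen's inequality,
\[
\ln\bE[A_{T+1}|\Gamma]\ge\bE[\ln A_{T+1}|\Gamma]\ge\ln c-4\sigma S_T/\bP(\Gamma).
\]
Let $h\to0$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.} Replacing $\delta_t$ by $\sup_{i\ge t}\delta_i$, we may assume that it is non-increasing. In every example $d_0=7$ and $\sigma_0=\frac17$. The other blocks are defined from large integers $T_j$, $j\ge1$, which do not depend on the step sizes. Constants below may depend on the step sizes but not on $j$ or $t$.

\emph{Part (a).} Put $\theta=\frac s{s+1}$ and $\sigma_j=T_j^{-(1-\theta)}$, so that $\sigma_j^s=T_j^{-\theta}$. Choose $T_j$ so large that
\begin{equation}\label{Tj}
\delta_{T_j}\le4^{-j},\qquad2^{-j}\sigma_j^{-\beta}\ge7 .
\end{equation}
In each of the two cases below, suppose that some predictable step sizes give $\bE\|f_t-f_\rho\|_\rho^2\le C\delta_tt^{-\theta}$ for all $t$. Proposition \ref{prop:budget} then applies to every block. Its part (a) for block $0$ gives $S_T\le C_1T^{1-\theta}$, and hence
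\begin{equation}\label{budget}
\sigma_jS_{T_j}\le C_1\qquad(j\ge1).
\end{equation}
We will deduce that
\begin{equation}\label{goal}
\bE\|f_{T_j+1}-f_\rho\|_\rho^2\ge c\,2^{-j}\sigma_j^s=c\,2^{-j}T_j^{-\theta}
\end{equation}
with $c>0$. For large $j$ this contradicts the assumed bound, which is at most $C4^{-j}T_j^{-\theta}$.

{\bf Case 1: $2r\le2-\beta$.} Take $d_j=7$, $\vartheta_0=0$, and $|\vartheta_j|^2=7\cdot2^{-j}\sigma_j^{2r}$ for $j\ge1$. Then $\sum_j|\vartheta_j|<\infty$, and Assumption \ref{as:reg} holds with $\|u_\rho\|_\rho=1$. By \eqref{Tj}, $\lambda_j\le d_j\sigma_j^\beta\le2^{-j}$ for $j\ge1$, so Assumption \ref{as:cap} holds. Apply Proposition \ref{prop:budget}(b) with $t_0=0$ and $\Gamma$ the whole space. Together with \eqref{budget}, it gives \eqref{goal} with $c=e^{-4C_1}$.

{\bf Case 2: $2r>2-\beta$.} Take $|\vartheta_0|=\frac12$, and for $j\ge1$ take $\vartheta_j=0$ and $d_j=\lceil2^{-j}\sigma_j^{-\beta}\rceil$. Then $f_\rho$ is an eigenfunction, so Assumption \ref{as:reg} holds for every $r$. Assumption \ref{as:cap} holds because $\lambda_j\le d_j\sigma_j^\beta\le2^{1-j}$ for $j\ge1$.

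The error tends to zero and $f_\rho\ne0$, so there is a first time $t_0$ with $\bP(\eta_{t_0}>0)>0$. Choose $c_1>0$ such that $\Gamma=\{\eta_{t_0}\ge c_1\}$ has positive probability. Almost surely $f_{t_0}=0$ and $|y_{t_0}|\ge\frac12$. By \eqref{block}, $|v^j_{t_0+1}|\ge c_1\lambda_j/2$ on $\Gamma$ for every $j\ge1$. Thus the first nonzero step creates an error in all these blocks at once. Proposition \ref{prop:budget}(b) and \eqref{budget} give
\begin{equation}\label{persist}
\bE|v^j_{T_j+1}|^2\ge c\,\lambda_j^2\qquad(j\ge1).
\end{equation}
Since $\lambda_j^2/d_j=d_j\sigma_j^2\ge2^{-j}\sigma_j^{2-\beta}$, this proves \eqref{goal}.

\emph{Part (b).} Now put $\theta=\frac{1-\beta}2$, and use the example of Case 2 with $\sigma_j=T_j^{-1/2}$. Since $\delta_t\to0$ and $\theta<1$, we can choose $T_j$ so that \eqref{Tj} holds and
\[
\sum_{t\le T_j}\delta_tt^{-\theta}\le2^{-j}T_j^{1-\theta}.
\]
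Suppose that $\bE\|f_t-f_\rho\|_K^2\le C\delta_tt^{-\theta}$ for all $t$. Apply Proposition \ref{prop:budget}(a) to block $j$ itself, with $b_t=\lambda_jC\delta_tt^{-\theta}$. Since $\lambda_j/d_j^2=\sigma_j/d_j\le2^jT_j^{-(1-\theta)}$, we obtain \eqref{budget} with $C_1=\ln2+150C$. Hence \eqref{persist} holds as before, and
\[
C4^{-j}T_j^{-\theta}\ge\bE\|f_{T_j+1}-f_\rho\|_K^2\ge c\,\lambda_j\ge c\,2^{-j}T_j^{-\theta}.
\]
This is impossible for large $j$.\qed

\medskip
We end with the obstruction caused by very skewed noise.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:noise}.} Let $\rho_X$ be uniform on $X=\R/\mathbb Z$, and let
\[
K(x,\tilde x)=1+2\sum_{j\ge1}2^{-j}\cos2\pi j(x-\tilde x).
\]
The eigenvalues decay geometrically, so Assumption \ref{as:cap} holds for every $\beta>0$. For $j\ge1$ put $\sigma=2^{-j}$, $\phi(x)=\cos2\pi jx$, $T=\lceil(16C\sigma^{-2r})^{1/a}\rceil$ and $\delta=T^{-a/3}$. Let $f_\rho=\sigma^r\phi$ and $y=f_\rho(x)+B-\delta$, where $B$ is an independent Bernoulli variable with mean $\delta$. This distribution is admissible, so some step sizes give $\bE\|f_t-f_\rho\|_\rho^2\le Ct^{-a}$ for all $t$. Below, $C'$ denotes constants independent of $j$.

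Write $f_{t+1}=f_t+c_tK_{x_t}$, and put $\mu_t=\int_X(f_t-f_\rho)\,d\rho_X=\sum_{i<t}c_i$. Then $\bE\mu_t^2\le Ct^{-a}$, and so $\bE c_t^2\le4Ct^{-a}$. Since $\eta_t\ge0$, the event $c_t>0$ requires $y_t>f_t(x_t)$. This in turn requires $B_t=1$ or $f_t(x_t)-f_\rho(x_t)<-\delta$. As $f_t$ is independent of $x_t$, Chebyshev's inequality gives $\bP(c_t>0)\le\delta+Ct^{-a}\delta^{-2}$. By the Cauchy--Schwarz inequality,
\[
\bE\sum_{t\le T}|c_t|=2\,\bE\sum_{t\le T}(c_t)_+-\bE\mu_{T+1}\le C'\big(T^{1-a/2}\delta^{1/2}+T^{1-a}\delta^{-1}+1\big)\le C'T^{1-2a/3}.
\]
On the other hand, $\langle f_{T+1},\phi\rangle_\rho=\sigma\sum_{t\le T}c_t\phi(x_t)$ and $\langle f_\rho,\phi\rangle_\rho=\sigma^r/2$. The choice of $T$ gives $\bE\|f_{T+1}-f_\rho\|_\rho\le\sigma^r/4$. Therefore
\[
\tfrac14\sigma^{r-1}\le\bE\sum_{t\le T}|c_t|\le C'\sigma^{-\frac{2r}a+\frac{4r}3}.
\]
Letting $j\to\infty$ yields $1-r\le\frac{2r}a-\frac{4r}3$, that is, $a\le\frac{6r}{3+r}$.\qed

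\end{document}
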